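# A one-dimensional proof of the Lipschitz bound for system-level best responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work gives a short proof of the Lipschitz bound behind the convergence analysis of the system-level best-response dynamics (SLS-BRD) of Neto, Mulas, and Corona. The setting is theirs: linear-quadratic games with finite impulse responses, private input constraints, and a terminal constraint that is slack at the best responses. Along the line through two best responses, a player's two costs are parabolas of equal curvature whose vertices lie at least one unit apart. This observation yields the bound, with the original constant. The proof needs no rank condition on the constraints and allows any convex private constraint set. It also allows any positive definite noise covariance, provided that distances are weighted by it. Two examples show that neither the slackness nor the weighting can be dropped in general.

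## I. Introduction

Networked systems are frequently controlled by several agents, each with an objective of its own. A natural way for such agents to reach a Nash equilibrium is to revise their feedback policies repeatedly in response to one another. Neto, Mulas, and Corona [1] made this procedure tractable for constrained linear-quadratic games by means of System Level Synthesis [2]. In their algorithm, SLS-BRD, each revision is a convex program over closed-loop responses. They later treated partially observed games by operator splitting [3].

The convergence guarantee of [1] comes from an explicit Lipschitz constant for the joint best response (Theorem 4 there, labelled Theorem 3 in the supplementary material). This is the theorem that we reprove. Its original proof uses three auxiliary lemmas. It vectorises the program, lifts the $\ell_1$ constraints with auxiliary variables, regularises those variables, fixes an active set, inverts the Karush–Kuhn–Tucker matrix, and bounds a Schur complement.

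Shorter arguments are known for estimates of this type. The stability of definite quadratic programs was studied by Daniel [4], and that of strongly monotone variational inequalities by Dafermos [5]. In games, the standard method adds two first-order optimality conditions over a common feasible set and applies strong monotonicity [6]–[8]. Alternatively, one writes a best response as a projection in a weighted norm and uses that projections are nonexpansive, as in [9, App. A.3]. Either method can be adapted to [1] after dealing with the terminal constraint, which makes a player's feasible set depend on its rivals. Comparing two minimisers along the segment between them is also an established device, used for resolvents in nonpositively curved spaces [10], [11].

In this work, we restrict the player's problem to a line from the outset, so that the only fact needed from optimisation is where a parabola decreases. Our contributions are:

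1. A self-contained proof of the bound, for games without state or shared constraints and with a slack terminal constraint. It consists of one chain of inequalities.
2. An extension, by the same proof, to arbitrary convex private constraints and to any positive definite noise covariance, in the norm weighted by that covariance.
3. Two examples in which the bound fails, one with an active terminal constraint and one with correlated noise and the unweighted norm.

The inequality at the centre of our proof is the classical one, and we claim only the more direct route to it. The saving over [1] is large. The saving over the classical methods is smaller, and Remark 1 says what it is.

Section II defines the best responses, Section III proves the bound and deduces convergence, Section IV contains the examples, and Section V concludes.

### A. Notation

Players are indexed by $p\in\mathcal P=\{1,\dots,N_P\}$, and the superscript $-p$ collects all players other than $p$. We write $\mathrm{col}(\cdot)$ for vertical stacking, $\otimes$ for the Kronecker product, and $\sigma_{\min},\sigma_{\max}$ for the extreme singular values. Given a positive definite $\Sigma_w\in\mathbb R^{N_x\times N_x}$, matrices with $N_x$ columns carry the inner product and norm

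$$
\langle Y,Z\rangle=\mathrm{Tr}(Y^{\mathsf T}Z\Sigma_w),\qquad \|Z\|=\|Z\Sigma_w^{1/2}\|_F .
$$

For $\Sigma_w=I$, this is the $\ell_2$-norm used in [1]. Since the weight acts on the right, for every matrix $M$ and every positive definite $H$ of compatible size,

$$
\|MZ\|\le\sigma_{\max}(M)\|Z\|,\qquad \langle Z,HZ\rangle\ge\sigma_{\min}(H)\|Z\|^2 . \tag{1}
$$

## II. Linear-quadratic games and system-level best responses

Consider the dynamics $x_{t+1}=Ax_t+\sum_{p\in\mathcal P}B^pu^p_t+w_t$, with $x_t\in\mathbb R^{N_x}$, $u^p_t\in\mathbb R^{N_u^p}$, and zero-mean white noise of covariance $\Sigma_w$. Fix a horizon $N\ge2$. A strategy of player $p$ is the response of its input to the noise,

$$
\Phi^p=\mathrm{col}(\Phi^p_{u,1},\dots,\Phi^p_{u,N-1}),\qquad \Phi^p_{u,n}\in\mathbb R^{N_u^p\times N_x}.
$$

A profile $\Phi=\mathrm{col}(\Phi^1,\dots,\Phi^{N_P})$ determines the state response through

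$$
\Phi_{x,1}=I,\qquad \Phi_{x,n+1}=A\Phi_{x,n}+\sum_{q\in\mathcal P}B^q\Phi^q_{u,n}\quad(1\le n<N).
$$

Given weighting matrices $C^p$ and $D^{pq}$, the cost of player $p$ is

$$
J^p(\Phi^p,\Phi^{-p})=\sum_{n=1}^{N}\|C^p\Phi_{x,n}\|^2+\sum_{n=1}^{N-1}\Big\|\sum_{q\in\mathcal P}D^{pq}\Phi^q_{u,n}\Big\|^2 .
$$

For a fixed $\gamma>0$, its best responses to $\Phi^{-p}$ form the set

$$
\widehat{BR}{}^p(\Phi^{-p})=\operatorname*{arg\,min}_{\Phi^p\in\mathcal Z^p}\big\{J^p(\Phi^p,\Phi^{-p}) : \|\Phi_{x,N}\|_F^2\le\gamma\big\}. \tag{2}
$$

The joint best response is $\widehat{BR}(\Phi)=\prod_{p}\widehat{BR}{}^p(\Phi^{-p})$.

**Assumption 1.** For each $p\in\mathcal P$,

a) the matrix $D^{pp}$ has full column rank;

b) the set $\mathcal Z^p$ is convex and does not depend on $\Phi^{-p}$.

In the theorem of [1], the noise lies in the unit box, the inputs satisfy $G^p_uu^p_t\preceq\mathbf 1$, and there are no state, shared, or structural constraints. This gives the convex set

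$$
\mathcal Z^p=\Big\{\Phi^p:\ \sum_{n=1}^{N-1}\big\|[G^p_u]_j\Phi^p_{u,n}\big\|_1\le1\ \text{ for every row } [G_u^p]_j\Big\}. \tag{3}
$$

That theorem also assumes that the best responses have the following property.

**Definition 1.** A best response in (2) is *slack* if it satisfies $\|\Phi_{x,N}\|_F^2<\gamma$ against the given $\Phi^{-p}$. A joint best response is slack if each of its components is.

*Matrix form of the cost.* Solving the recursion gives $\mathrm{col}(\Phi_{x,1},\dots,\Phi_{x,N})=F^0+\sum_qF^q\Phi^q$. Here $F^0=\mathrm{col}(I,A,\dots,A^{N-1})$, and the $(n,m)$ block of $F^q$ is $A^{n-m-1}B^q$ for $m<n$ and zero otherwise. Set $D^{p0}=0$ and, for $q\in\mathcal P\cup\{0\}$,

$$
R^{pq}=\begin{bmatrix}(I_N\otimes C^p)F^q\\ \bar D^{pq}\end{bmatrix},\qquad H^{pq}=(R^{pp})^{\mathsf T}R^{pq},
$$

where $\bar D^{pq}=I_{N-1}\otimes D^{pq}$ for $q\in\mathcal P$ and $\bar D^{p0}$ is a zero block. Let $H^{p,-p}$ be the block row $[H^{pq}]_{q\in\mathcal P\setminus\{p\}}$. Then $J^p=\|R^{p0}+\sum_{q\in\mathcal P}R^{pq}\Phi^q\|^2$, that is,

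$$
J^p(\Phi^p,\Phi^{-p})=\langle\Phi^p,H^{pp}\Phi^p\rangle+2\langle\Phi^p,H^{p,-p}\Phi^{-p}+H^{p0}\rangle+c^p(\Phi^{-p}), \tag{4}
$$

where $c^p$ does not depend on $\Phi^p$. By Assumption 1a), $R^{pp}$ has full column rank, so $H^{pp}$ is positive definite. Under the condition $(C^p)^{\mathsf T}D^{pq}=0$ assumed in [1], the matrices $H^{pq}$ are exactly those defined there.

## III. Lipschitz continuity of the best responses

### A. The bound

Define the constants

$$
L^p=\frac{\sigma_{\max}(H^{p,-p})}{\sigma_{\min}(H^{pp})},\qquad L=\Big(\sum_{p\in\mathcal P}(L^p)^2\Big)^{1/2}.
$$

**Theorem 1.** *Let Assumption 1 hold. Let $\Phi,\Psi$ be any two profiles, and let $\hat\Phi\in\widehat{BR}(\Phi)$ and $\hat\Psi\in\widehat{BR}(\Psi)$ be slack. Then*

$$
\|\hat\Phi^p-\hat\Psi^p\|\le L^p\|\Phi^{-p}-\Psi^{-p}\|\quad(\forall p\in\mathcal P),\qquad \|\hat\Phi-\hat\Psi\|\le L\|\Phi-\Psi\|. \tag{5}
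$$

*In particular, $\widehat{BR}$ is single-valued and $L$-Lipschitz on any set of profiles at which the best responses exist and are slack.*

*Proof.* Fix $p$ and put $\Delta=\hat\Psi^p-\hat\Phi^p$. We may assume $\Delta\ne0$. By (4), against any strategies $\Theta$ of the rivals, the function $s\mapsto J^p(\hat\Phi^p+s\Delta,\Theta)$ is an upward parabola with vertex at

$$
v(\Theta)=-\frac{\langle\Delta,\;H^{pp}\hat\Phi^p+H^{p,-p}\Theta+H^{p0}\rangle}{\langle\Delta,H^{pp}\Delta\rangle}.
$$

Against $\Phi^{-p}$, the point $s=0$ is optimal. All small $s>0$ are feasible, because $\mathcal Z^p$ is convex and the strict terminal inequality persists by continuity. Hence $v(\Phi^{-p})\le0$. Against $\Psi^{-p}$, the point $s=1$ is optimal and all $s$ slightly below $1$ are feasible, so $v(\Psi^{-p})\ge1$. By the Cauchy–Schwarz inequality and (1),

$$
1\le v(\Psi^{-p})-v(\Phi^{-p})=\frac{\langle\Delta,H^{p,-p}(\Phi^{-p}-\Psi^{-p})\rangle}{\langle\Delta,H^{pp}\Delta\rangle}\le L^p\,\frac{\|\Phi^{-p}-\Psi^{-p}\|}{\|\Delta\|}. \tag{6}
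$$

This is the first inequality in (5). Squaring it, using $\|\Phi^{-p}-\Psi^{-p}\|\le\|\Phi-\Psi\|$, and summing over $p$ gives the second. ∎

The theorem of [1] is the case in which $\mathcal Z^p$ is the set (3), each $G^p_u$ has full row rank, and $\Sigma_w=I$. The last restriction is implicit there, since the quadratic program in which that theorem is stated and proved omits the covariance. We note the scope of Theorem 1:

- The matrices $G^p_u$ may have any rank and any number of rows.
- The robust input constraints of [1] for ellipsoidal noise are covered, as are sparsity constraints on $\Phi^p$. Both define convex private sets.
- Sparsity constraints on the state response are not covered in general, because they involve the rivals' strategies.

**Remark 1.** The two vertex locations are the classical first-order conditions, read on a single line. Accordingly, the first inequality in (6) is the estimate that underlies [4]–[8]. To apply the classical results to (2), one first shows that the terminal constraint can be deleted, since $\hat\Psi^p$ need not be feasible against $\Phi^{-p}$. One then invokes the variational characterisation of constrained minimisers, or the nonexpansiveness of projections, which is usually derived from it. The proof above needs neither step. It never requires a common feasible set, and it uses optimality only for a scalar parabola.

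### B. Convergence of the SLS-BRD

Let $\mathcal Z=\prod_p\mathcal Z^p$. For a learning rate $\eta\in(0,1]$, the SLS-BRD iterates

$$
\Phi_{k+1}=(1-\eta)\Phi_k+\eta\,\widehat{BR}(\Phi_k).
$$

**Corollary 1.1.** *Let Assumption 1 hold, with each $\mathcal Z^p$ nonempty and closed. Suppose that $L<1$ and that, at every profile in $\mathcal Z$, the best responses exist and are slack. Then $\widehat{BR}$ has exactly one fixed point $\Phi^\star\in\mathcal Z$, and for every $\Phi_0\in\mathcal Z$,*

$$
\|\Phi_k-\Phi^\star\|\le(1-\eta+\eta L)^k\,\|\Phi_0-\Phi^\star\| .
$$

*Proof.* By Theorem 1, $\widehat{BR}$ is a contraction of the complete set $\mathcal Z$ into itself. Banach's theorem gives a unique fixed point. The iterates remain in $\mathcal Z$ by convexity, and

$$
\|\Phi_{k+1}-\Phi^\star\|\le(1-\eta)\|\Phi_k-\Phi^\star\|+\eta L\|\Phi_k-\Phi^\star\|. \qquad ∎
$$

The profile $\Phi^\star$ is an equilibrium of the finite-response game (2). Its relation to equilibria of the infinite-horizon game is treated in [1], and is neither used nor reproved here.

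## IV. Examples

The following games show why Theorem 1 needs slackness and the weighted norm. Both have two players with scalar inputs, $N=2$, $A=0$, $B^1=B^2=e_1$ (the first basis vector), and stage costs $\|x_t\|_2^2+|u^p_t|^2$. Strategies are row vectors, $\Phi_{x,2}=e_1(\Phi^1+\Phi^2)$, and

$$
J^p=\|I\|^2+\|\Phi^1+\Phi^2\|^2+\|\Phi^p\|^2 .
$$

Thus $H^{pp}=2$, $H^{p,-p}=1$, and $L=1/\sqrt2$. We take $\mathcal Z^p=\{\Phi^p:\|\Phi^p\|_1\le r_p\}$, which is (3) with $G^p_u=1/r_p$.

### A. An active terminal constraint

Let $N_x=1$, $\Sigma_w=1$, $r_1=r_2=3$, and $\gamma=1/4$. The terminal constraint reads $|\Phi^1+\Phi^2|\le1/2$.

Consider the feasible profiles $(-\varphi,\varphi)$ with $1\le\varphi\le3$. The unconstrained response of player 2 is $\varphi/2$, whereas feasibility requires $\Phi^2\ge\varphi-1/2\ge\varphi/2$. The same reasoning applies to player 1 with the signs reversed, so

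$$
\widehat{BR}(-\varphi,\varphi)=\big(\tfrac12-\varphi,\ \varphi-\tfrac12\big).
$$

This map preserves distances between these profiles, although $L<1$. The bound therefore fails without slackness.

### B. Correlated noise

Let $N_x=2$ and $w_t=(2\xi_t+\xi'_t,\ \xi_t)/3$, where all the $\xi_t,\xi'_t$ are independent uniform random signs. This noise lies in the unit box and has covariance

$$
\Sigma_w=\frac19\begin{bmatrix}5&2\\2&1\end{bmatrix}.
$$

Put $c=1/100$, $r_1=5c$, $r_2=20c$, and $\gamma=1/2$. On $\mathcal Z$ we have $\|\Phi_{x,2}\|_F^2\le1/16$, so all best responses are slack. Since $J^1$ equals $2\|\Phi^1+\Phi^2/2\|^2$ up to terms free of $\Phi^1$, player 1 chooses the point of $\mathcal Z^1$ nearest to $-\Phi^2/2$ in the weighted norm.

Against $\Phi^2=c(0,-10)$, this point is $c(0,5)$. Against $\Psi^2=c(-6,-12)$, the target is $y=c(3,6)$ and the nearest point is $x=c(5,0)$. Indeed, $(y-x)\Sigma_w=\tfrac{2c}{9}(1,1)$, so every $z\in\mathcal Z^1$ satisfies

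$$
\langle z-x,\,y-x\rangle=\tfrac{2c}{9}(z_1+z_2-5c)\le0,
$$

and hence $\|z-y\|\ge\|x-y\|$. Taking $\Phi^1=\Psi^1=0$, we obtain

$$
\frac{\|\widehat{BR}(\Phi)-\widehat{BR}(\Psi)\|_F}{\|\Phi-\Psi\|_F}\ge\frac{\|(5,-5)\|_2}{\|(6,2)\|_2}=\frac{\sqrt5}{2}>1>L .
$$

For a general covariance, $L$ is therefore not a Lipschitz constant in the unweighted norm. In that norm, Theorem 1 gives the constant $L\sqrt{\sigma_{\max}(\Sigma_w)/\sigma_{\min}(\Sigma_w)}$.

## V. Concluding remarks

This work reproves the Lipschitz bound for system-level best responses by locating the vertices of two parabolas. The constraints enter the proof only through the requirement that each of two best responses can move a little towards the other. Convex private constraints and a slack terminal constraint guarantee this, which is why ranks and active sets play no role. Active coupled constraints can block that movement, and the first example shows that the constant may then fail.
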